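# Empirical Likelihood under Infinitely Divisible Contamination: The Gaussian Shift Is Least Favourable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Empirical Likelihood (EL) when the moment functions carry a contamination of mean size $O(n^{-1/2})$, with no further restriction on its tails. Sample moments then have infinitely divisible limits, and the local EL ratio need not be linear-quadratic. We show that the Gaussian limit is nevertheless the worst case for the one-sided EL test, at every level. The usual bias-adjusted critical value therefore has exact asymptotic size over a whole Wasserstein ball. For every generalized EL criterion and every cone of multipliers, we find the smallest increase of the critical value that is valid at all levels. On the positive half-line, EL is the largest criterion for which outliers cost nothing beyond their bias. For a scalar parameter, Le Cam's local EL estimator with a bounded starting error has a worst-case tail of order $t^{-2}$, while that of the global EL estimator is at least of order $t^{-1}$.

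## 1 Introduction

A moment restriction $\mathbb E\,m(X,\theta_0)=0$ is rarely believed to hold exactly for the recorded data. Suppose that the recorded moment function is
$$g_i(\theta)=m(X_i,\theta)+\Delta_i(\theta),$$
where the mean size of $\Delta_i$ is of order $n^{-1/2}$. Such a contamination may move every observation slightly, which shifts the Gaussian limit of the sample moments. It may instead move a few observations by amounts of order $\sqrt n$, which adds a Poisson component to the limit.

Gao (2014) brings infinite divisibility into the theory of EL (Owen, 1990; Qin and Lawless, 1994). He argues that Poisson components can be replaced by Gaussian ones, obtains a linear-quadratic representation of the EL ratio, and builds a Le Cam estimator on it. His linear experiment is in the Poisson regime, with between $0.05$ and $5$ expected outliers per sample. We will see that in this regime the replacement is not an identity. This raises the question of whether it is an inequality: *among all infinitely divisible limits produced by contaminations of a given mean size, is the Gaussian one the worst for EL?*

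Our first contribution answers this question. Let $\rho$ be the largest possible bias, in standard errors. The one-sided test that rejects when the root EL statistic exceeds $a$ has worst-case asymptotic size exactly $1-\Phi(a-\rho)$, for every $a>0$. No trimming is used, and the contamination may have infinite variance. For a generalized EL (GEL) criterion $\psi$ and any number of moments, it suffices to add $\kappa\rho$ to the standard critical value, where
$$\kappa=\sup_{v>0}\frac{e^{\psi(v)}-1}{v}.$$
No smaller addition works at all levels. In particular, $\kappa=1$ exactly when $\psi(v)\le\log(1+v)$ for $v>0$, so EL is the boundary case.

Our second contribution concerns the local estimator. The bound we obtain for a Le Cam step involves the size of the second largest outlier but not that of the largest. This gives a tail of order $t^{-2}$, which the global EL estimator does not have.

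The closest work is on local misspecification (Newey, 1985; Guggenberger, 2012; Andrews, Gentzkow and Shapiro, 2017). In particular, Armstrong and Kolesár (2021) use the critical value $z_{1-\alpha}+\rho$ for one-sided inference and a noncentral $\chi^2$ value for two-sided inference. These papers work with asymptotically normal sample moments, which excludes the Poisson component. We show that, for EL, the one-sided value remains valid without this assumption. The two-sided value does not in general, and we give a slightly larger one that does.

Outliers are usually handled by bounding or trimming the moments (Huber, 1965; Ronchetti and Trojani, 2001; Kitamura, Otsu and Evdokimov, 2013), or by changing the criterion (Schennach, 2007). Zhu, Jiao and Steinhardt (2022) study estimation under Wasserstein perturbations. Here the statistic is left unchanged. A non-quadratic EL limit appears in an example of Hjort, McKeague and Van Keilegom (2009, Section 6.1), without a size bound. Our main tool is an inequality for a product maximized over its multiplier. It is related in form to the Wang–Zhao conjecture, proved by Ming et al. (2026), which gives a Markov-type bound for such products. Our product contains a Gaussian factor, and the bound is the exact Gaussian tail.

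Section 2 sets up the model. Section 3 gives the local representation and the size theorem. Section 4 treats the local estimator, Section 5 gives numerical values, and Section 6 concludes. The proofs are in the appendices.

## 2 Empirical Likelihood with Contaminated Moments

Let $m$ take values in $\mathbb R^k$. We write $|\cdot|$ for the Euclidean norm and fix a second, arbitrary norm $\|\cdot\|$ to measure contamination. Put $m_i=m(X_i,\theta_0)$ and $\Delta_i=\Delta_i(\theta_0)$.

**Condition 1.**

(i) The law of $X_i$ is fixed, $\mathbb E m_i=0$ and $\mathbb E m_im_i^T=I$.

(ii) For each $n$, the pairs $(X_i,\Delta_i(\cdot))$, $i\le n$, are i.i.d., and $\mathbb E\|\Delta_i\|\le n^{-1/2}$.

(iii) The criterion $\psi:\mathbb R\to[-\infty,\infty)$ is concave. It is finite and twice continuously differentiable near zero, with $\psi(0)=0$, $\psi'(0)=1$ and $\psi''(0)=-1$.

Part (i) covers any nonsingular covariance after a linear change of coordinates. In part (ii), $\Delta_i$ may depend on $X_i$ in any way. The possible laws of $g_i(\theta_0)$ therefore form the Wasserstein-1 ball of radius $n^{-1/2}$ around the law of $m_i$. Other radii are obtained by rescaling the norm. We write $\mathcal N_n$ for the set of joint laws allowed by (ii). Part (iii) is the GEL normalization of Smith (1997) and Newey and Smith (2004), up to a sign. EL corresponds to $\psi(v)=\log(1+v)$, with value $-\infty$ for $v\le-1$.

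Let $U$ be a nonempty closed set of Euclidean unit vectors, and define
$$\ell_n(\theta,u)=\sup_{s\ge0}\sum_{i=1}^n\psi\big(s\,u^Tg_i(\theta)\big),\qquad \ell_n(\theta)=\sup_{u\in U}\ell_n(\theta,u),\qquad r_n=\sqrt{2\ell_n(\theta_0)}.$$
For EL with $U$ the whole sphere, $\ell_n(\theta)=-\sum_i\log n\tilde p_i(\theta)$, where the $\tilde p_i$ are the implied probabilities. The choices $U=\{u\}$ and $U=\{u,-u\}$ give one-sided and two-sided tests of one combination of the moments. Other cones give tests of moment inequalities.

The quantity of interest is
$$\operatorname{Size}(a)=\limsup_{n\to\infty}\ \sup_{\mathcal N_n}\ \mathbb P(r_n>a).$$
With $Z\sim\mathcal N(0,I)$, set
$$M(z)=\max_{u\in U}u^Tz,\qquad M=M(Z),\qquad \rho=\max\{u^Tc:\ u\in U,\ \|c\|\le1\}.$$
Thus $\rho$ is the largest bias of $n^{-1/2}\sum_iu^Tg_i(\theta_0)$. The law of $M$ has no atoms, since $\{z:M(z)=y\}$ lies in the boundary of the convex set $\{z:M(z)\le y\}$. We write $\phi$ for the standard normal density and $\bar\Phi=1-\Phi$.

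## 3 Localization and the Gaussian Bound

### 3.1 Representation under Infinitely Divisible Contamination

Put
$$Z_n=n^{-1/2}\sum_im_i,\qquad x_i=n^{-1/2}\Delta_i,\qquad \theta_\tau=\theta_0+n^{-1/2}\tau .$$
Condition 1(ii) says that $\sum_i\mathbb E\|x_i\|\le1$. The next condition is needed only away from $\theta_0$. It does not require $m$ to be differentiable.

**Condition 2.** There is a matrix $G$ such that, for every $A<\infty$ and uniformly in $|\tau|\le A$:

(i) $n^{-1/2}\sum_im(X_i,\theta_\tau)=Z_n+G\tau+o_p(1)$;

(ii) $n^{-1}\sum_im(X_i,\theta_\tau)m(X_i,\theta_\tau)^T=I+o_p(1)$ and $\max_i|m(X_i,\theta_\tau)|=o_p(\sqrt n)$;

(iii) $n^{-1/2}\sum_i|\Delta_i(\theta_\tau)-\Delta_i|=o_p(1)$.

Define
$$Q_n(\tau,u)=\sup_{s\ge0}\Big\{s\,u^T(Z_n+G\tau)-\frac{s^2}2+\sum_i\psi(s\,u^Tx_i)\Big\},\qquad Q_n(\tau)=\sup_{u\in U}Q_n(\tau,u).$$

**Theorem 1.** *Under Conditions 1 and 2, for every $A<\infty$,*
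$$\sup_{|\tau|\le A,\ |u|=1}\big|\ell_n(\theta_\tau,u)-Q_n(\tau,u)\big|\to0\quad\text{in probability}.$$
*For $A=0$, Condition 1 suffices.*

The clean data enter through a linear-quadratic function of the multiplier, while each outlier keeps its own term.

**Remark 1.** Take EL with one moment, one parameter, $G=1$ and $U=\{1,-1\}$. Let $x_i=y\ne0$ with probability $\gamma/n$ and $x_i=0$ otherwise, independently of $X_i$. The limit of $\ell_n(\theta_\tau)$ is
$$\sup_\lambda\Big\{\lambda(Z+\tau)-\frac{\lambda^2}2+N\log(1+\lambda y)\Big\},\qquad N\sim\text{Poisson}(\gamma),$$
where the last term is omitted if $N=0$. The second derivative in $\tau$ is $\{1+Ny^2/(1+\lambda y)^2\}^{-1}$, evaluated at the maximizer $\lambda$, which increases strictly with $\tau$. So the limit is not quadratic when $N\ge1$, although the sample moment has the infinitely divisible limit $Z+Ny$.

### 3.2 The Least Favourable Limit

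The following inequality is not asymptotic.

**Theorem 2.** *Let $\xi_1,\dots,\xi_n$ be independent nonnegative integrable random variables, independent of $M$. For all $a>0$ and $b\ge0$,*
$$\mathbb P\Big(\sup_{s\ge0}\Big\{s(M+b)-\frac{s^2}2+\sum_{i=1}^n\log(1+s\xi_i)\Big\}>\frac{a^2}2\Big)\le\mathbb P\Big(M+b+\sum_{i=1}^n\mathbb E\xi_i>a\Big).$$

Equality is approached when the $\xi_i$ are equal constants with a fixed sum and $n\to\infty$. The proof shows that an outlier of size $x$ adds at most $x$ times the density of $M$ at the current rejection boundary. This is also the initial rate at which a shift adds probability.

Recall that $\kappa=\sup_{v>0}(e^{\psi(v)}-1)/v$. Letting $v\downarrow0$ shows that $\kappa\in[1,\infty]$.

**Theorem 3.** *Suppose that Condition 1 holds.*

*(i) For every $a>0$,*
$$\bar\Phi(a-\rho)\le\operatorname{Size}(a)\le\mathbb P(M+\kappa\rho>a).$$

*(ii) If $\kappa'<\kappa$, then $\operatorname{Size}(a)>\mathbb P(M+\kappa'\rho>a)$ for all sufficiently large $a$.*

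*(iii) Let $U=\{u\}$. Then*
$$\operatorname{Size}(a)=\bar\Phi(a-\rho)\quad\text{for all }a>0$$
*if and only if $\psi(v)\le\log(1+v)$ for all $v>0$. In particular, this equality holds for EL.*

*(iv) Let $U=\{u,-u\}$ and $\kappa=1$. For $a\ge\rho$,*
$$\bar\Phi(a-\rho)+\bar\Phi(a+\rho)\le\operatorname{Size}(a)\le\bar\Phi(a-\rho)+\bar\Phi(a).$$

Let $q_\alpha$ be the upper $\alpha$-quantile of $M$, and let $c_\alpha=\inf\{a>0:\operatorname{Size}(a)\le\alpha\}$. Parts (i) and (ii) give
$$c_\alpha\le q_\alpha+\kappa\rho\quad(0<\alpha\le1/2),\qquad \lim_{\alpha\downarrow0}(c_\alpha-q_\alpha)=\kappa\rho .$$
For example, the EL region
$$\Big\{\theta:\ 2\ell_n(\theta)\le\Big(\sqrt{\chi^2_{k,1-\alpha}}+\rho\Big)^2\Big\}$$
has asymptotic coverage at least $1-\alpha$, uniformly over the Wasserstein ball.

**Remark 2.** The upper bound for $U=\{u\}$ also holds for an estimated direction $\hat u$ that converges to $u$ in probability. Apply (i) to a spherical cap around $u$ and let the cap shrink.

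**Remark 3.** The noncentral $\chi^2$ value on the left of (iv) is not always the size. Take EL with $k=1$ and $\|x\|=|x|/\rho$, and fix $a$. Use the contamination of Remark 1 with $y>0$ and $\gamma=\rho/y$. Given $N=1$, the limit at $\tau=0$ is at least $Z-\frac12+\log(1+y)$. For a large fixed $y$, the conditional rejection probability $\pi$ therefore exceeds $2\bar\Phi(a)$. As $\rho\downarrow0$,
$$\operatorname{Size}(a)\ge e^{-\gamma}\{2\bar\Phi(a)+\gamma\pi\}=2\bar\Phi(a)+\frac\rho y\{\pi-2\bar\Phi(a)\}+O(\rho^2).$$
The left side of (iv) is only $2\bar\Phi(a)+O(\rho^2)$.

### 3.3 Comparison with Other Criteria

Exponential tilting has $\psi'(v)=e^{-v}$, the Hellinger criterion has $\psi'(v)=(1+v/2)^{-2}$, and continuous updating has $\psi'(v)=1-v$. Each derivative is at most $1/(1+v)$ for $v>0$, so $\kappa=1$ in all three cases. For continuous updating with $U=\{u\}$, $r_n$ is the positive part of the self-normalized sum of the $u^Tg_i(\theta_0)$. Theorem 3(iii) thus gives the exact worst-case size of that test as well.

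The Cressie–Read criteria on the other side of EL have $\psi'(v)=(1+\beta v)^{-1/\beta}$ with $\beta>1$. They grow like a power of $v$, so $\kappa=\infty$. No fixed addition to their critical values is valid at all levels, however small $\rho$ is.

All these criteria are asymptotically equivalent under a pure shift. The constant $\kappa$ becomes visible only when Poisson components are admitted.

## 4 Local Estimation

In this section $\psi(v)=\log(1+v)$, $U$ is the whole sphere and $\theta$ is scalar. The number of moments is arbitrary. We assume $G\ne0$ and scale $\theta$ so that $|G|=1$. The following is Le Cam's construction as applied by Gao (2014, Section 4), with a fixed step $h>0$.

**Definition.**

*Step 1.* Take an auxiliary estimate $\theta_n^*$, and compute $L_j=\ell_n(\theta_n^*+jh/\sqrt n)$ for $j=0,1,2$.

*Step 2.* Set $K_n=(L_2-2L_1+L_0)/h^2$.

*Step 3.* Set $S_n=(L_0-L_1)/h+hK_n/2$.

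*Step 4.* Set $T_n=\theta_n^*+n^{-1/2}S_n/K_n$.

Write $\tau^*=\sqrt n(\theta_n^*-\theta_0)$ and $\hat\tau=\sqrt n(T_n-\theta_0)$. Then
$$\hat\tau=\tau^*+h-\frac h2\cdot\frac{L_2-L_0}{L_2-2L_1+L_0}.\tag{4.1}$$
We put $\hat\tau=\infty$ when this expression is undefined.

**Theorem 4.** *Suppose that Conditions 1 and 2 hold, and fix $A<\infty$. There are positive constants $C$, $C'$ and $t_0$, depending only on $A$, $h$, $k$ and the norm, with the following properties.*

*(i) For every sequence of contaminations, every auxiliary estimator and every $t>0$,*
$$\limsup_n\mathbb P\big(|\hat\tau|>t,\ |\tau^*|\le A\big)\le C/t^2 .$$

*(ii) For each $t\ge t_0$, there is a sequence of contaminations under which every auxiliary estimator with $|\tau^*|\le A$ gives*
$$\liminf_n\mathbb P(|\hat\tau|>t)\ge C'/t^2 .$$

*(iii) For each $t\ge t_0$, there is a sequence of contaminations under which every global minimizer $\hat\theta_n$ of $\ell_n$ satisfies*
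$$\liminf_n\mathbb P\big(\sqrt n\,|\hat\theta_n-\theta_0|>t\big)\ge C'/t .$$

One large outlier can carry the global estimator away. It takes two to do the same to a local step, and two outliers of size $t$ have probability $O(t^{-2})$.

**Remark 4.** Theorem 4 gives a precise sense in which localization resists contamination, as Gao (2014) suggests. It relies on a good starting value. It makes no claim about samples in which the auxiliary estimate is itself far from $\theta_0$.

## 5 Numerical Illustration

The table gives critical values for the root EL statistic at level $0.05$. They are computed from Theorem 3(iii) and (iv) and rounded to two decimals. No simulation is involved.

| $\rho$ | One-sided, exact | Two-sided, necessary | Two-sided, sufficient |
|---|---|---|---|
| 0.5 | 2.14 | 2.18 | 2.27 |
| 1 | 2.64 | 2.65 | 2.68 |
| 2 | 3.64 | 3.64 | 3.65 |

The necessary two-sided value is the noncentral $\chi^2$ value. In these cases, protection against the whole Wasserstein ball raises it by at most about four percent.

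For contrast, take $k=1$ and $\rho=1$, and consider the one-sided Wald test that uses the true variance of the clean data. Let outliers with $x_i=4$ occur with probability $1/(4n)$. The statistic converges to $Z+4N$ with $N\sim\text{Poisson}(1/4)$. It exceeds $z_{0.95}+1$ with probability about $0.21$. With the same critical value, EL has asymptotic rejection probability at most $0.05$ under every contamination in the ball.

## 6 Conclusion

Infinite divisibility does not make the EL ratio linear-quadratic, but the linear-quadratic case is extremal. It gives the exact worst-case size of one-sided tests at every level. For general cones it gives a bound whose constant is sharp at small levels. Among GEL criteria, this property stops exactly at EL.

We have not determined the exact size at a fixed level when $U$ has more than one point. We also do not treat differences of EL statistics in overidentified models, or the local estimator of a vector parameter.

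## Appendix A. Proofs of the Theorems

Lemmas 1 and 2 are stated and proved in Appendix B.

### Proof of Theorem 1

Rescale $s$ by $n^{-1/2}$ in $\ell_n$, and apply Lemma 1 with
$$e_i=n^{-1/2}u^T\{m(X_i,\theta_\tau)+\Delta_i(\theta_\tau)-\Delta_i\},\qquad y_i=u^Tx_i,\qquad z=u^T(Z_n+G\tau).$$
Markov's inequality gives $\sum_i|x_i|=O_p(1)$. Hence $|z|+\sum_i|y_i|=O_p(1)$, uniformly in $u$ and $|\tau|\le A$. By Condition 2, the left side of (B.1) is $o_p(1)$ with the same uniformity. This proves the first claim.

At $\tau=0$, parts (i) and (iii) of Condition 2 are trivial, and part (ii) follows from Condition 1(i). ∎

### Proof of Theorem 2

*Step 1: the rejection boundary.* Let $\mathcal J$ be the class of functions
$$J(s)=b's+\sum_{j\le p}\log(1+sy_j),\qquad b',y_j\ge0,\quad p<\infty.$$
These functions are smooth, concave and nondecreasing on $[0,\infty)$. Put
$$z(J)=\inf_{s>0}\frac{a^2/2+s^2/2-J(s)}s .$$
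The ratio tends to infinity as $s\downarrow0$ and as $s\to\infty$, so the infimum is attained. Moreover,
$$\sup_{s\ge0}\{sy-s^2/2+J(s)\}>a^2/2\iff y>z(J).\tag{A.1}$$
Adding $\mu s$ to $J$ lowers $z(J)$ by $\mu$, and $z(0)=a$.

Fix $J\in\mathcal J$ and write $z=z(J)$. The function
$$R(s)=a^2/2+s^2/2-J(s)-zs$$
is nonnegative and vanishes at some $s_0>0$. Thus $R'(s_0)=0$, which gives $s_0=z+J'(s_0)\ge z$. Since $R''\ge1$,
$$R(s)\ge\tfrac12(s-s_0)^2\ge\tfrac12(z-s)_+^2 .\tag{A.2}$$

*Step 2: the effect of one outlier.* Adding $\log(1+sx)$ to $J$, with $x\ge0$, lowers the boundary by
$$\delta(x)=\max_{s>0}\frac{\log(1+sx)-R(s)}s\in[0,x].$$
Let $s$ attain this maximum, and write $\delta=\delta(x)$. Solving for $x$ gives
$$x=\frac{e^{s\delta+R(s)}-1}s\ge e^{R(s)}\int_0^\delta e^{sv}\,dv .$$
For $v\ge0$, (A.2) gives $(z-s)v-v^2/2\le\frac12(z-s)_+^2\le R(s)$. Therefore $x\ge\int_0^\delta e^{zv-v^2/2}\,dv$, which is
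$$\int_{z-\delta(x)}^z\phi(y)\,dy\le x\,\phi(z).\tag{A.3}$$

*Step 3: replacing an outlier by its mean.* Let $f(y)=\phi(y)1\{y>c\}$ with $c\in[-\infty,\infty)$, and put $F(x)=\int_{z-x}^zf$. We claim that every integrable $\xi\ge0$ satisfies
$$\mathbb E F(\delta(\xi))\le F(\mathbb E\xi).\tag{A.4}$$
If $z\le c$, both sides vanish. Suppose that $z>c$. By (A.3) and $\delta(x)\le x$,
$$F(\delta(x))\le W(x):=\min\{x\phi(z),F(x)\}.$$

We show that $W$ is concave. Let $v_0=(z-\max(c,0))_+$. For $0\le v<v_0$ we have $f(z-v)\ge\phi(z)$, so $W(x)=x\phi(z)$ on $[0,v_0]$. For $v>v_0$ the function $f(z-v)$ is nonincreasing, so $F$ and $W$ are concave on $[v_0,\infty)$. The right derivative of $W$ at $v_0$ is at most $\phi(z)$, because $W(x)\le x\phi(z)$ with equality at $v_0$. Hence $W$ is concave on $[0,\infty)$.

Jensen's inequality now gives $\mathbb EW(\xi)\le W(\mathbb E\xi)\le F(\mathbb E\xi)$, which proves (A.4).

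*Step 4: the law of $M$.* We use a factorization due to Ylvisaker (1965). First let $U$ be finite. Ties among the $u^TZ$ have probability zero. Conditioning on $u^TZ$ shows that $M$ has density $\phi(y)\Gamma(y)$, where
$$\Gamma(y)=\sum_{u\in U}\mathbb P\big(w^T(I-uu^T)Z\le(1-w^Tu)\,y\ \text{ for all }w\in U\big).$$
Since $w^Tu\le1$, $\Gamma$ is nondecreasing. It is also bounded and nonnegative. The density of $M$ is therefore, almost everywhere, a nonnegative mixture of the functions $f$ of Step 3. Integrating (A.4) over this mixture gives, for $\xi$ independent of $M$,
$$\mathbb P\big(M>z-\delta(\xi)\big)\le\mathbb P(M>z-\mathbb E\xi).\tag{A.5}$$
For general $U$, take increasing finite subsets with dense union. Their maxima increase to $M$, so (A.5) passes to the limit.

*Step 5: iteration.* Condition on $\xi_1,\dots,\xi_{n-1}$. By (A.1) and (A.5), replacing $\log(1+s\xi_n)$ by $s\,\mathbb E\xi_n$ does not decrease the probability in the theorem. The resulting function still belongs to $\mathcal J$, so the replacement can be repeated for $\xi_{n-1},\dots,\xi_1$. The final function is $J(s)=s(b+\sum_i\mathbb E\xi_i)$, for which $z(J)=a-b-\sum_i\mathbb E\xi_i$. ∎

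### Proof of Theorem 3

*Upper bound in (i).* We may assume $\kappa<\infty$. It suffices to bound $\limsup\mathbb P(r_n>a)$ along an arbitrary sequence of laws in $\mathcal N_n$.

The definition of $\kappa$ and the inequality $\psi(v)\le v$ give $\psi(v)\le\log(1+\kappa v_+)$ for all real $v$. Put $\xi_i=\kappa\rho\|x_i\|$, so that $\sum_i\mathbb E\xi_i\le\kappa\rho$. Since $u^Tx_i\le\rho\|x_i\|$ for $u\in U$, Theorem 1 gives
$$\frac{r_n^2}2\le\sup_{s\ge0}\Big\{sM(Z_n)-\frac{s^2}2+\sum_i\log(1+s\xi_i)\Big\}+o_p(1).$$

Take $\varepsilon_n$, $B_i$ and $Z_n^*$ from Lemma 2. For the terms with $B_i=0$, use $\log(1+s\xi_i)\le s\xi_i$. The sum $\sum_i\xi_i(1-B_i)$ has variance at most $\kappa^2\rho^2\varepsilon_n$, so it differs from its mean $b_n$ by $o_p(1)$. Also $M(Z_n)-M(Z_n^*)=o_p(1)$.

Fix $\eta\in(0,a)$. Outside an event of probability $o(1)$, the inequality $r_n>a$ implies
$$\sup_{s\ge0}\Big\{s\big(M(Z_n^*)+b_n+\eta\big)-\frac{s^2}2+\sum_i\log(1+s\xi_iB_i)\Big\}>\frac{(a-\eta)^2}2 .$$
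By (A.1), this says that $M(Z_n^*)$ exceeds a threshold that is independent of $Z_n^*$. The distribution function of $M(Z_n^*)$ converges uniformly to that of $M$, since the latter is continuous. We may therefore replace $M(Z_n^*)$ by an independent copy of $M$, at a cost $o(1)$. Theorem 2 then gives
$$\limsup_n\mathbb P(r_n>a)\le\mathbb P(M+\kappa\rho>a-2\eta).$$
Let $\eta\downarrow0$.

*Lower bound in (i).* Choose $u\in U$ and $c$ with $\|c\|=1$ and $u^Tc=\rho$. Take $x_i=c/n$, and evaluate the objective in $Q_n(0,u)$ at $s=a$. Since $n\psi(a\rho/n)\to a\rho$,
$$r_n^2/2\ge a(u^TZ_n+\rho)-a^2/2+o_p(1).\tag{A.6}$$
This gives $\operatorname{Size}(a)\ge\bar\Phi(a-\rho)$.

*Part (ii).* Choose $v>0$ such that $y=\psi(v)$ satisfies $(e^y-1)/v>\max(\kappa',0)$. In particular $y>0$. Put $\mu=a\rho/v$, and keep $u$ and $c$ as above. Independently of $X_i$, let $x_i=vc/(a\rho)$ with probability $\mu/n$ and $x_i=0$ otherwise. Then $\sum_i\mathbb E\|x_i\|=1$.

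The number of outliers converges in law to $N\sim\text{Poisson}(\mu)$. Evaluating at $s=a$ again gives
$$\operatorname{Size}(a)\ge\mathbb P\big(a\,u^TZ+Ny>a^2\big)=\mathbb E\,\bar\Phi(a-Ny/a).$$
For $w\ge0$, a change of variable shows that $\bar\Phi(a-w)\ge\bar\Phi(a)e^{aw-w^2/2}$. With $\tilde N\sim\text{Poisson}(\mu e^y)$, it follows that
$$\operatorname{Size}(a)\ge\bar\Phi(a)\,e^{\mu(e^y-1)}\,\mathbb E\exp\Big(-\frac{\tilde N^2y^2}{2a^2}\Big).$$
As $a\to\infty$ we have $\mathbb E\tilde N^2=O(a^2)$. By Jensen's inequality, the last expectation stays bounded away from zero. Thus
$$\log\operatorname{Size}(a)\ge-\frac{a^2}2+a\rho\,\frac{e^y-1}v-O(\log a).$$
On the other hand, $M\le|Z|$ gives
$$\log\mathbb P(M+\kappa'\rho>a)\le-\frac{a^2}2+a\rho\kappa'+O(\log a).$$
Comparing the two bounds proves (ii).

*Part (iii).* The condition on $\psi$ is equivalent to $\kappa=1$. If $\kappa=1$, the bounds in (i) coincide. If $\kappa>1$, apply (ii) with $\kappa'=1$.

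*Part (iv).* The lower bound follows from (A.6) and its counterpart for $-u$ under the same contamination.

For the upper bound, $r_n$ is the larger of the two one-sided statistics. Put $\xi_i^\pm=(\pm u^Tx_i)_+\le\rho\|x_i\|$. Any subsequence has a further subsequence along which $\sum_i\mathbb E\xi_i^\pm\to\rho_\pm$, with $\rho_++\rho_-\le\rho$. Apply the argument for (i) to each side, with $\xi_i^\pm$ in place of $\xi_i$. The limiting rejection probability is at most
$$\bar\Phi(a-\rho_+)+\bar\Phi(a-\rho_-).$$
For $a\ge\rho$, the function $w\mapsto\bar\Phi(a-w)$ is increasing and convex on $[0,\rho]$. The sum is therefore at most $\bar\Phi(a-\rho)+\bar\Phi(a)$. ∎

### Proof of Theorem 4

Write $Q=Q_n$ and $z=Z_n+G\tau$. Here
$$Q(\tau)=\max_{\lambda\in\mathbb R^k}\Big\{\lambda^Tz-\frac{|\lambda|^2}2+\sum_i\log(1+\lambda^Tx_i)\Big\}.$$
Let $\lambda$ be the unique maximizer, and put
$$w_i=(1+\lambda^Tx_i)^{-1},\qquad y_i=w_ix_i,\qquad H=I+\sum_iy_iy_i^T.$$
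The first-order condition and the implicit function theorem give
$$\lambda=z+\sum_iy_i,\qquad Q'=G^T\lambda,\qquad Q''=G^TH^{-1}G>0 .\tag{A.7}$$

*Part (i), Step 1: a pathwise bound.* We work on the event
$$E=\Big\{|Z_n|\le t,\ \max_i|m_i|\le\sqrt n\Big\},$$
whose complement has probability at most $k/t^2+o(1)$. Let $V$ be the second largest of the $|x_i|$, and put
$$N=\sum_i\min(1,|x_i|),\qquad D=1+A+2h+\min(|Z_n|,t)+N .$$
For $|\tau|\le A+2h$ we have $1+|z|+N\le D$.

Since $\lambda^Ty_i=1-w_i$, (A.7) gives
$$|\lambda|^2=\lambda^Tz+\sum_i(1-w_i).\tag{A.8}$$
Also $(1-w_i)_+\le\min(1,|\lambda||x_i|)$, so $\sum_i(1-w_i)_+\le\max(1,|\lambda|)N$. It follows from (A.8) that $|\lambda|\le D$, and then that
$$\sum_i(w_i-1)_+\le D(N+|z|)\le D^2-1 .$$
Hence $w_i\le D^2$ and $\sum_i|1-w_i|\le2D^2$. In particular,
$$\lambda^TH\lambda=|\lambda|^2+\sum_i(1-w_i)^2\le5D^4 .$$

Let $i_0$ be the index of the largest $|x_i|$. Then
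$$\sum_{i\ne i_0}|y_i|\le D^2N(1+V)\le D^3(1+V).$$
The first equation in (A.7) controls the remaining term:
$$|y_{i_0}|\le|\lambda|+|z|+\sum_{i\ne i_0}|y_i|\le3D^3(1+V).$$
The largest eigenvalue of $H$ is thus at most $17D^6(1+V)^2$, and
$$Q''\ge\{17D^6(1+V)^2\}^{-1}.\tag{A.9}$$
The Cauchy–Schwarz inequality gives $(Q')^2\le Q''\,\lambda^TH\lambda$. Combining these bounds,
$$|Q'|\le\Lambda Q''\quad\text{for }|\tau|\le A+2h,\qquad\text{where }\Lambda=10D^5(1+V).\tag{A.10}$$

*Step 2: finite differences.* Suppose that $|\tau^*|\le A$, and let $\tau_1=\tau^*+h$. Taylor's formula gives
$$K:=Q(\tau_1+h)-2Q(\tau_1)+Q(\tau_1-h)=\int_{-h}^h(h-|s|)\,Q''(\tau_1+s)\,ds$$
and
$$|Q(\tau_1+h)-Q(\tau_1-h)|\le2h|Q'(\tau_1)|+K .$$
By convexity, $|Q'|\ge|Q'(\tau_1)|$ on one half of $[\tau_1-h,\tau_1+h]$. So (A.10) gives $K\ge h^2|Q'(\tau_1)|/(2\Lambda)$. When $Q$ replaces $\ell_n$, the absolute value of (4.1) is therefore at most
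$$A+3h/2+2\Lambda\le3\Lambda-1.$$

Both $D$ and $V$ are $O_p(1)$. Hence $1/K=O_p(1)$ by (A.9), and the numerator in (4.1) is $O_p(1)$ because $|Q'|\le D$. By Theorem 1, replacing $\ell_n$ by $Q$ changes (4.1) by $o_p(1)$. Outside an event of probability $o(1)$, we conclude that
$$|\hat\tau|\le30D^5(1+V)\quad\text{on }E\cap\{|\tau^*|\le A\}.\tag{A.11}$$

*Step 3: the tail.* Below, $C_1,C_2,\dots$ do not depend on $t$ or on the contamination. Equivalence of norms gives $n\mathbb E|x_1|\le C_1$. Consequently $\mathbb Ee^N\le\exp\{(e-1)C_1\}$. The variable $\min(|Z_n|,t)$ is bounded and converges in law to $\min(|Z|,t)$. Hence $\limsup_n\mathbb ED^{10}\le C_2$, and
$$\limsup_n\mathbb P(60D^5>t)\le C_3/t^2.$$

Define $D_{ij}$ in the same way as $D$, omitting observations $i$ and $j$ from the sums $Z_n$ and $N$. It is independent of $(x_i,x_j)$ and satisfies the same moment bound. On $E$ we have $D\le D_{ij}+4\le5D_{ij}$. A union bound over pairs, followed by Markov's inequality for $x_i$ and $x_j$ given $D_{ij}$, yields
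$$\mathbb P(E,\ 60D^5V>t)\le\sum_{i<j}\mathbb P\Big(\min(|x_i|,|x_j|)>\frac t{C_4D_{ij}^5}\Big)\le\frac{C_1^2C_4^2\,\mathbb ED_{12}^{10}}{2t^2}.$$
Together with (A.11), these bounds prove (i).

*Part (ii).* Let the contamination be independent of $X_i$ and constant in $\theta$. Let $x_i$ equal $4tG$ or $-2tG$, each with probability $\gamma/n$, and zero otherwise, where $\gamma=1/(6t\|G\|)$. Consider the event that exactly one outlier of each kind occurs and $|G^TZ_n|\le1$. Its limiting probability is $\gamma^2e^{-2\gamma}\{1-2\bar\Phi(1)\}$.

On this event, $Q(\tau)$ equals a constant plus $q(G^TZ_n+\tau)$, where
$$q(y)=\max_{s}\Big\{sy-\frac{s^2}2+\log(1+4ts)+\log(1-2ts)\Big\}.$$
Divide the first-order condition by $t$. As $t\to\infty$, the maximizer satisfies $ts\to1/8$, uniformly for bounded $y$. By (A.7),
$$q'\sim\frac1{8t},\qquad q''\sim\frac9{128t^2}$$
with the same uniformity. Thus (4.1), computed from $Q$, equals $-\frac{16}9t\{1+o(1)\}$ uniformly in $|\tau^*|\le A$. For a fixed large $t$, Theorem 1 transfers this to $\hat\tau$ as in Step 2.

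*Part (iii).* In the same way, let $x_i=-2tG$ with probability $\gamma/n$ and zero otherwise, where $\gamma=1/(2t\|G\|)$ and $t\ge2$. The event that exactly one outlier occurs and $|G^TZ_n|\le1$ has limiting probability $\gamma e^{-\gamma}\{1-2\bar\Phi(1)\}$.

On this event, $Q$ is strictly convex and is minimized at $\tau=2t-G^TZ_n\ge t+1$. Hence
$$\min_{|\tau|\le t}Q(\tau)-Q(t+1)=Q(t)-Q(t+1)>0 .$$
The difference is a continuous function of $G^TZ_n\in[-1,1]$, so it has a positive lower bound independent of $n$. By Theorem 1, on this event $\ell_n$ has no global minimizer with $|\tau|\le t$, apart from a set of probability $o(1)$. ∎

## Appendix B. Auxiliary Lemmas

### Convergence of the Scalar Dual Problem

**Lemma 1.** *Let $\psi$ satisfy Condition 1(iii). For all $B,\eta>0$, there is $\delta>0$ with the following property. If finite real families $(e_i)$, $(y_i)$ and a number $z$ satisfy $|z|+\sum_i|y_i|\le B$ and*
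$$\Big|\sum_ie_i-z\Big|+\Big|\sum_ie_i^2-1\Big|+\max_i|e_i|\le\delta,\tag{B.1}$$
*then*
$$\Big|\sup_{s\ge0}\sum_i\psi\big(s(e_i+y_i)\big)-\sup_{s\ge0}\Big\{sz-\frac{s^2}2+\sum_i\psi(sy_i)\Big\}\Big|\le\eta .$$

*Proof.* Suppose that there are counterexamples $(e_{ni},y_{ni},z_n)$ with $\delta_n\to0$. Order each family so that $|y_{ni}|$ is nonincreasing in $i$, and pad with zeros. Along a subsequence, $y_{nj}\to y_j$ for every $j$, and $z_n+\sum_iy_{ni}\to w$. Then $\sum_j|y_j|\le B$. Define
$$f(s)=sw-\frac{s^2}2+\sum_j\{\psi(sy_j)-sy_j\},$$
$$s^*=\sup\{s\ge0:\psi(sy_j)>-\infty\text{ for all }j\}\in(0,\infty].$$
Since $\psi(v)\le v$, the number $f^*=\sup_{0\le s<s^*}f(s)$ is finite. Let $f_n$ denote either of the two objective functions in the lemma. It suffices to show that $\sup f_n\to f^*$.

Fix $s<s^*$. Each $sy_j$ is interior to the domain of $\psi$, so the first $J$ summands converge for any fixed $J$. For $i>J$ we have $|y_{ni}|\le B/J$, and $\sum_{i>J}y_{ni}^2\le B^2/J$. Also $\sum_i|e_{ni}y_{ni}|\to0$. Apply $\psi(v)=v-v^2/2+o(v^2)$ to the terms with $i>J$. Letting $n\to\infty$ and then $J\to\infty$ gives $f_n(s)\to f(s)$. By concavity, this convergence is locally uniform on $(0,s^*)$. In particular, $\liminf_n\sup f_n\ge f^*$.

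If $s>s^*$, some $sy_j$ lies outside the closure of the domain of $\psi$. Then $f_n(s)=-\infty$ for large $n$. If $s^*=\infty$, then $f(s)\to-\infty$ as $s\to\infty$. In either case, there is $s_1$ with $f_n(s_1)<0=f_n(0)$ for large $n$. By concavity, we can choose $s_n\in[0,s_1]$ with $f_n(s_n)\ge\sup f_n-1/n$.

Consider any subsequence along which $s_n\to\bar s$. Necessarily $\bar s\le s^*$. If $\bar s=0$, then
$$f_n(s_n)\le s_n\{w+o(1)\}\to0\le f^*.$$
If $\bar s>0$, concavity gives, for $0<\beta<1$,
$$\beta f_n(s_n)\le f_n(\beta s_n)\to f(\beta\bar s)\le f^* .$$
Letting $\beta\uparrow1$ shows that $\limsup_n\sup f_n\le f^*$. ∎

### Separating the Outliers from the Gaussian Part

**Lemma 2.** *Under Condition 1, there is a sequence $\varepsilon_n\to0$ with the following property. For any sequence of laws in $\mathcal N_n$, put $B_i=1\{\|x_i\|>\varepsilon_n\}$. On an enlarged probability space, there is a vector $Z_n^*$, independent of $(x_iB_i)_{i\le n}$, such that $\mathbb E|Z_n-Z_n^*|\to0$.*

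*Proof.* Put
$$\varepsilon_n^2=\mathbb E\big[|m_1|^21\{|m_1|>n^{1/4}\}\big]+n^{-1/4}.$$
By Markov's inequality, $p_n=\mathbb P(B_1=1)\le1/(n\varepsilon_n)\le n^{-3/4}$. Splitting at $|m_1|=n^{1/4}$ gives $\mathbb E|m_1|^2B_1\le\varepsilon_n^2$.

Set $m_i^*=m_i$ if $B_i=0$. If $B_i=1$, let $m_i^*$ be an independent draw from the law of $m_1$ given $B_1=0$. The conditional law of $m_i^*$ does not depend on $x_iB_i$. Hence $Z_n^*=n^{-1/2}\sum_im_i^*$ has the required independence. By the Cauchy–Schwarz inequality,
$$\mathbb E|Z_n-Z_n^*|\le\sqrt n\Big\{\sqrt{p_n}\,\varepsilon_n+\frac{p_n\mathbb E|m_1|}{1-p_n}\Big\}\le\sqrt{\varepsilon_n}+O(n^{-1/4}).$$
The right side tends to zero. ∎

## References

Andrews, I., Gentzkow, M. and Shapiro, J. M. (2017). Measuring the sensitivity of parameter estimates to estimation moments. *Quarterly Journal of Economics* 132.

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12. arXiv:1808.07387.

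Gao, Z. (2014). An empirical likelihood-based local estimation. arXiv:1403.6782.

Guggenberger, P. (2012). On the asymptotic size distortion of tests when instruments locally violate the exogeneity assumption. *Econometric Theory* 28.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Annals of Statistics* 37.

Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics* 36.

Kitamura, Y., Otsu, T. and Evdokimov, K. (2013). Robustness, infinitesimal neighborhoods, and moment restrictions. *Econometrica* 81.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

Newey, W. K. (1985). Generalized method of moments specification testing. *Journal of Econometrics* 29.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72.

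Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Annals of Statistics* 18.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Annals of Statistics* 22.

Ronchetti, E. and Trojani, F. (2001). Robust inference with GMM estimators. *Journal of Econometrics* 101.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Annals of Statistics* 35.

Smith, R. J. (1997). Alternative semi-parametric likelihood approaches to generalised method of moments estimation. *Economic Journal* 107.

Ylvisaker, N. D. (1965). The expected number of zeros of a stationary Gaussian process. *Annals of Mathematical Statistics* 36.

Zhu, B., Jiao, J. and Steinhardt, J. (2022). Generalized resilience and robust statistics. *Annals of Statistics* 50.
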